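# A short proof of the almost sure invariance principle for the empirical process of U-statistic structure

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We give an elementary proof of the Dehling–Denker–Philipp approximation of the empirical process of U-statistic structure by a functional of a Kiefer process. The observations are i.i.d., and the kernel is any measurable function, evaluated at all tuples of distinct indices. The Gaussian summands are constructed one at a time by maximal coupling, and only a variance bound is needed for the degenerate part. The argument also lowers the almost sure error from $O(n^{1/2-1/2400})$ to $O(n^{1/3}\log^4 n)$.

*Key-words:* U-statistics, Kiefer process, strong approximation, maximal coupling.

RÉSUMÉ. — Nous donnons une preuve élémentaire du principe d'invariance de Dehling, Denker et Philipp, pour des observations i.i.d. et un noyau mesurable évalué sur tous les uplets d'indices distincts. L'erreur obtenue est $O(n^{1/3}\log^4 n)$ presque sûrement.

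## 1. INTRODUCTION

Dehling, Denker and Philipp [6] extended Kiefer's strong approximation [11] of the empirical distribution function to the processes that underlie Serfling's generalized L-statistics [17]. Weak convergence of these processes had been established by Silverman [19].

Let $X_1,X_2,\dots$ be independent and uniform on $[0,1]$, and let $g:[0,1]^m\to\mathbb R$ be measurable. Other laws on $\mathbb R$ reduce to this case by absorbing the quantile function into $g$. For $n\ge m$, write $U_n(h)$ for the average of $h(X_{i_1},\dots,X_{i_m})$ over all $m$-tuples of distinct indices in $\{1,\dots,n\}$, and set

$$\mu_n(t)=U_n(1\{g\le t\}),\qquad \mu(t)=E\mu_n(t).$$

For symmetric $g$ one may equally average over increasing tuples; see the Remark in Section 2. Theorem 1 of [6] approximates $n(\mu_n-\mu)$ by a Gaussian process, uniformly in $t$, with error $O(n^{1/2-1/2400})$.

The proof in [6] has two substantial parts. The degenerate terms of the Hoeffding decomposition are controlled by a combinatorial estimate for moments of order $\log n$. The linear term is treated by the Banach space invariance principle of Dudley and Philipp [7]. The shortest later route known to us replaces the first part by maximal inequalities for degenerate U-processes [1], [18], and the second by the theorem of Berthet and Mason [3]. That theorem rests in turn on Zaitsev's coupling, the inequalities of Talagrand and Borell, and entropy bounds. Sequential approximations in Euclidean norm, for vector sums and vector-valued U-statistics, are given in [15] and [13].

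The proof below quotes no Gaussian approximation theorem and no inequality for empirical processes or U-processes. Its main step is the following. Add a summand to a large Gaussian noise. By Taylor's formula, the result has almost the law of a Gaussian summand plus an independent copy of the noise. Split it accordingly, and pass the new noise on to the next summand. The noise terms telescope, so all partial sums are approximated at once.

The ingredients have precedents. Gaussian smoothing with a third-order Lindeberg expansion underlies Yurinskii's coupling [20]. The closest results to our Lemma 3 are its maximum-norm versions in Cattaneo, Masini and Underwood [4], [5]. For a single sum of $N$ vectors of bounded Euclidean norm, these already give the order $N^{1/3}$ with logarithmic dependence on the dimension. Maximal coupling of smoothed block sums, followed by conditional resampling, occurs in [21]. The idea of controlling all partial sums by keeping an auxiliary vector exactly Gaussian comes from the vector balancing walk of Liu, Sah and Sawhney [14]. The passage to dyadic increments is the Rademacher–Menshov device, and adding noise to such increments is familiar from differential privacy [8]. The projection and reverse martingale arguments for U-statistics are classical [9], [2]. What this note contributes is the step-by-step coupling, and its combination with these devices into a complete short proof.

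## 2. NOTATION AND STATEMENT OF RESULTS

For a Brownian bridge $B$ and $f\in L^2[0,1]$, let $\int f\,dB$ be the Wiener integral. These integrals are centered and jointly Gaussian, and

$$E\Big(\int f\,dB\int \tilde f\,dB\Big)=\operatorname{Cov}\big(f(X_1),\tilde f(X_1)\big). \tag{2.1}$$

Let $K$ be a Kiefer process, that is, a continuous centered Gaussian process on $[0,1]\times[0,\infty)$ with covariance $(s\wedge s'-ss')(t\wedge t')$. As in [6], put $\gamma_n(x)=\sum_{j=1}^m K(x_j,n)\prod_{l\ne j}x_l$. For a bounded kernel $h$, let $\pi_jh$ be the function of one variable obtained by integrating out every argument except the $j$-th. Integration against $\gamma_n$ then means

$$\int h\,d\gamma_n=\int_0^1\sum_{j=1}^m \pi_jh(x)\,K(dx,n). \tag{2.2}$$

The process $t\mapsto\int 1\{g\le t\}\,d\gamma_n$ has a right-continuous version, as the proof will show. Using this version, define

$$\delta_n=\sup_{t}\Big|\,n(\mu_n(t)-\mu(t))-\int 1\{g\le t\}\,d\gamma_n\Big|.$$

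Throughout, $C$ and $H$ denote constants depending only on $m$, and $C$ may change from line to line.

THEOREM 1. — *Let $m\ge1$ and let $g:[0,1]^m\to\mathbb R$ be measurable. On an extension of the probability space there is a Kiefer process such that*

$$E\max_{n\le k\le 2n}\delta_k\le Cn^{1/3}\log^2(2n),\qquad n\ge m. \tag{2.3}$$

*Consequently, with $\lambda=1/8$,*

$$P\big(\delta_n\ge Hn^{1/2-\lambda}\big)\le n^{-1/28},\qquad n\ge m, \tag{2.4}$$

*and*

$$\delta_n=O(n^{1/3}\log^4 n)=O(n^{1/2-\lambda})\quad\text{a.s.} \tag{2.5}$$

This contains both assertions of Theorem 1 of [6], where $\lambda=1/2400$. We make no claim of optimality: for $m=1$ the error can be made $O(\log^2 n)$ [12].

*Remark.* — The theorem in [6] has to be read with a symmetric kernel, or with all tuples of distinct indices as here. For increasing tuples and a non-symmetric kernel it is false. Take $g(x,y)=x$ and $0<t<1$. Increasing tuples give $\mu_n(t)=\binom n2^{-1}\sum_i(n-i)1\{X_i\le t\}$, so $\sqrt n(\mu_n(t)-t)$ has a normal limit with variance $\frac43t(1-t)$. But the Gaussian term is $K(t,n)$, whose variance is $nt(1-t)$.

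Theorem 1 will be deduced from its analogue for sums. Let $f_u:[0,1]\to[0,m]$, $0\le u\le1$, be measurable functions such that

$$u\mapsto f_u(x)\text{ is non-decreasing for every }x,\qquad f_0=0,\qquad Ef_u(X_1)=mu. \tag{2.6}$$

Given Brownian bridges $B_1,B_2,\dots$, put

$$S_k(u)=\sum_{i\le k}\big(f_u(X_i)-mu\big),\qquad G_k(u)=\sum_{i\le k}\int f_u\,dB_i ,$$

where the integrals are taken in the continuous versions provided in Section 4. Write $\|\cdot\|$ for the supremum norm on $[0,1]$.

THEOREM 2. — *Under (2.6), an extension of the probability space carries independent Brownian bridges $B_1,B_2,\dots$ such that*

$$E\max_{k\le n}\|S_k-G_k\|\le Cn^{1/3}\log^2(2n),\qquad n\ge1.$$

We use three textbook facts.

(a) *Conditional sampling* [10, Theorem 6.3 and Lemma 3.22]. On Polish spaces regular conditional laws exist, and one can sample from them measurably using an independent uniform variable.

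(b) *Doob's inequality.* A martingale or non-negative submartingale $(V_k)_{k\le N}$ satisfies $E\max_kV_k^2\le4EV_N^2$.

(c) *Kolmogorov's criterion* [16, Theorem I.2.1 and its proof]. Put $\Lambda(Y)=\sup_{u\ne v}|Y(v)-Y(u)|/|v-u|^{1/4}$. If $E|Y(v)-Y(u)|^6\le c|v-u|^3$ on $[0,1]$, then $Y$ has a continuous version for which $E\Lambda(Y)^6$ is at most an absolute constant times $c$.

## 3. A COUPLING INEQUALITY FOR PARTIAL SUMS

Let $|\cdot|_2$ and $|\cdot|_\infty$ be the Euclidean and maximum norms on $\mathbb R^D$.

LEMMA 3. — *Let $X$ and $B$ be random elements of Polish spaces, and let $\xi,\eta$ be measurable maps into $\mathbb R^D$. Suppose that $\xi(X)$ and $\eta(B)$ are centered with the same covariance matrix, that $\eta(B)$ is Gaussian, and that $|\xi|_2\le\beta$ for some $\beta>0$. From independent copies $X_1,\dots,X_N$ of $X$ and independent auxiliary randomness, one can construct independent copies $B_1,\dots,B_N$ of $B$ such that*

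$$E\max_{k\le N}\Big|\sum_{i\le k}\big(\xi(X_i)-\eta(B_i)\big)\Big|_\infty\le20\,\beta N^{1/3}\sqrt{\log(3DN)}. \tag{3.1}$$

*Proof.* By scaling, assume $\beta=N^{-1/3}$. Put $M=2\sqrt{\log(3DN)}>1$, so that the right side of (3.1) is $10M$. If $\zeta_j$ are at most $2DN$ standard normal variables, with any joint law, Jensen's inequality gives

$$E\max_j\zeta_j^2\le4\log\sum_jEe^{\zeta_j^2/4}\le 4\log(2\sqrt2\,DN)\le M^2. \tag{3.2}$$

*Two close densities.* Let $Z$ be a standard normal vector in $\mathbb R^D$, independent of $X$ and $B$, and let $\varphi$ be its density. Then $Z+\xi(X)$ and $Z+\eta(B)$ have densities

$$p(z)=E\varphi(z-\xi(X)),\qquad q(z)=E\varphi(z-\eta(B)).$$

By Taylor's formula, $\varphi(z-v)$ is a polynomial of degree at most two in $v$ plus the remainder

$$\rho(z,v)=\frac12\int_0^1(1-s)^2\,Q_v(z-sv)\,\varphi(z-sv)\,ds,\qquad Q_v(y)=\langle y,v\rangle^3-3|v|_2^2\langle y,v\rangle .$$

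We have $EQ_v(Z)^2=6|v|_2^6$. Substituting $y=z-sv$ and using Cauchy–Schwarz with (3.2), we get

$$\int|z|_\infty|\rho(z,v)|\,dz\le\frac16E\big[(|Z|_\infty+|v|_2)\,|Q_v(Z)|\big]\le M\big(|v|_2^3+|v|_2^4\big).$$

The polynomial parts cancel in $p-q$, because the first two moments agree. Since $\eta(B)$ is Gaussian, $E|\eta(B)|_2^4\le3(E|\eta(B)|_2^2)^2\le3\beta^4$, and hence $E|\eta(B)|_2^3\le3\beta^3$. Therefore

$$\int|z|_\infty\,|p(z)-q(z)|\,dz\le4M(\beta^3+\beta^4)\le\frac{8M}N. \tag{3.3}$$

*One step.* Given $(Z,X)$, let $W=Z+\xi(X)$. With probability $\min(1,q(W)/p(W))$ put $W'=W$. Otherwise draw $W'$ from the density proportional to $(q-p)^+$. This is the usual maximal coupling, and $W'$ has density $q$. On the event of a redraw, $W$ and $W'$ have sub-probability densities $(p-q)^+$ and $(q-p)^+$. Thus $E|W-W'|_\infty$ is at most the integral in (3.3).

Now draw $(Z',B')$ from the conditional law of $(Z,B)$ given $Z+\eta(B)=w$, evaluated at $w=W'$. Since $W'$ has density $q$, the pair $(Z',B')$ has the law of $(Z,B)$. In particular, *$Z'$ is standard normal and independent of $B'$*. Moreover $Z'+\eta(B')=W'$ a.s., so

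$$E\,\big|Z+\xi(X)-Z'-\eta(B')\big|_\infty\le 8M/N. \tag{3.4}$$

*Iteration.* Take a standard normal vector $Z_0$ independent of $(X_1,\dots,X_N)$. For $k=1,\dots,N$, apply the step to $(Z_{k-1},X_k)$ with fresh auxiliary randomness, and call the output $(Z_k,B_k)$. By induction on $k$, the variables

$$B_1,\dots,B_k,\ Z_k,\ X_{k+1},\dots,X_N$$

are independent, each $B_i$ has the law of $B$, and $Z_k$ is standard normal. Indeed, step $k$ uses only the two entries $Z_{k-1},X_k$ of the preceding list, and replaces them by the independent pair $B_k,Z_k$.

With $e_i=Z_{i-1}+\xi(X_i)-Z_i-\eta(B_i)$ we have

$$\sum_{i\le k}\big(\xi(X_i)-\eta(B_i)\big)=Z_k-Z_0+\sum_{i\le k}e_i .$$

By (3.2), $E\max_{k\le N}|Z_k-Z_0|_\infty\le2M$. By (3.4), $\sum_{i\le N}E|e_i|_\infty\le8M$. This proves (3.1). ∎

## 4. PROOF OF THEOREM 2

Let $B$ be a Brownian bridge and $Y(u)=\int f_u\,dB$. For $u\le v$, (2.1) and (2.6) give

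$$E(Y(v)-Y(u))^2\le m\,E\big(f_v(X_1)-f_u(X_1)\big)=m^2(v-u).$$

As $Y$ is Gaussian, (c) applies with $c=15m^6$. So $Y$ has a continuous version with $E\Lambda(Y)^2\le C$. It is determined by its values at rational points, and is therefore a measurable function of $B$. We use this version for each summand of $G_k$. Each supremum norm below is applied to the sum of a monotone and a continuous function, so it can be computed over the rationals and is measurable.

Write $\|F\|_d=\max_{0\le j\le d}|F(j/d)|$. The following discretization serves both theorems.

LEMMA 4. — *Let the bridges $B_i$ be independent. Given $N\ge1$, let $d=2^L$ be the power of two with $N^{2/3}\le d<2N^{2/3}$. Let $F_k$, $k\in T\subset\{1,\dots,2N\}$, be random functions on $[0,1]$ such that $F_k(u)+mku$ is non-decreasing in $u$. Then*

$$E\max_{k\in T}\|F_k-G_k\|\le E\max_{k\in T}\|F_k-G_k\|_d+CN^{1/3}.$$

*Proof.* If $a\le u\le b$ with $a,b$ neighbouring grid points, then $F_k(a)-mk/d\le F_k(u)\le F_k(b)+mk/d$. Hence

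$$\|F_k-G_k\|\le\|F_k-G_k\|_d+mk/d+d^{-1/4}\Lambda(G_k).$$

Here $mk/d\le2mN^{1/3}$ and $d^{-1/4}\le N^{-1/6}$. The sequence $\Lambda(G_k)$ is a submartingale, being a countable supremum of absolute values of martingales. Since $G_k$ has the law of $\sqrt k\,Y$, (b) gives $E\max_{k\in T}\Lambda(G_k)\le C\sqrt N$. ∎

First fix $N$, and take $d=2^L$ as in Lemma 4. For a function $F$ on $[0,1]$, let $\Delta F\in\mathbb R^{2d-1}$ list its dyadic increments

$$F(j2^{-l})-F((j-1)2^{-l}),\qquad 0\le l\le L,\quad 1\le j\le2^l.$$

Each interval $(0,j/d]$ is a disjoint union of at most $L+1$ of these dyadic intervals. Thus

$$\|F\|_d\le(L+1)\,|\Delta F|_\infty\qquad\text{if }F(0)=0. \tag{4.1}$$

Put $\xi(x)=\Delta\big(u\mapsto f_u(x)-mu\big)$ and $\eta(B)=\Delta Y$. The vectors $\xi(X_1)$ and $\eta(B)$ are centered, and by (2.1) they have the same covariance matrix. By monotonicity, the absolute values of the coordinates of $\xi(x)$ on any one level $l$ sum to at most $2m$. Hence $|\xi|_2\le2m\sqrt{L+1}$.

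Lemma 3 and (4.1) now yield independent bridges $B_1,\dots,B_N$ with

$$E\max_{k\le N}\|S_k-G_k\|_d\le40\,m\,(L+1)^{3/2}N^{1/3}\sqrt{\log(6dN)}.$$

Lemma 4 with $F_k=S_k$ turns this into

$$E\max_{k\le N}\|S_k-G_k\|\le CN^{1/3}\log^2(2N). \tag{4.2}$$

Finally, carry out this construction separately on each block of indices $2^\nu\le i<2^{\nu+1}$, $\nu\ge0$, with $N=2^\nu$ and independent auxiliary randomness. Different blocks use different observations, so all the bridges are independent. Summing (4.2) over the blocks with $2^\nu\le n$ proves Theorem 2. ∎

## 5. PROOF OF THEOREM 1

*Change of parameter.* To allow for atoms of $\mu$, we index the kernels by their means. Put $h_0=0$ and $h_1=1$. For $0<u<1$, let $\tau=\inf\{t:\mu(t)\ge u\}$ and

$$h_u=1\{g<\tau\}+\theta\,1\{g=\tau\},$$

where $\theta\in[0,1]$ is chosen so that $h_u$ has mean $u$. If $\tau$ is not an atom, take $\theta=1$. Then $h_u$ is non-decreasing in $u$. For each $t$, one of the functions $h_{\mu(t)}$ and $1\{g\le t\}$ dominates the other, and their means agree. Hence

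$$h_{\mu(t)}=1\{g\le t\}\quad\text{a.e.} \tag{5.1}$$

The functions $f_u=\sum_j\pi_jh_u$ satisfy (2.6). Take the bridges given by Theorem 2. Their partial sums have the law of a Kiefer process at integer times, so by (a) there is a Kiefer process with $K(\cdot,n)=\sum_{i\le n}B_i$ for all $n$. Put

$$A_n(u)=n\big(U_n(h_u)-u\big).$$

By (5.1) and (2.2), for each $t$ we have almost surely

$$A_n(\mu(t))=n(\mu_n(t)-\mu(t)),\qquad G_n(\mu(t))=\int1\{g\le t\}\,d\gamma_n .$$

Thus $G_n\circ\mu$ is the right-continuous version announced in Section 2. By right-continuity, the supremum defining $\delta_n$ may be restricted to rational $t$, and so

$$\delta_n\le\|A_n-G_n\|\quad\text{a.s.} \tag{5.2}$$

*The degenerate part.* We have $A_k(u)-S_k(u)=kU_k(r_u)$, where

$$r_u(x_1,\dots,x_m)=h_u(x_1,\dots,x_m)-u-\sum_{j=1}^m\big(\pi_jh_u(x_j)-u\big).$$

This kernel satisfies $|r_u|\le m+1$ and $\pi_jr_u=0$ for every $j$. Two terms of $U_n(r_u)$ that share at most one index are therefore orthogonal: given the common observation, if there is one, they are independent and centered. The proportion of pairs of tuples sharing at least two indices is at most $\binom m2(m/n)^2$. Hence

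$$EU_n(r_u)^2\le Cn^{-2}. \tag{5.3}$$

Let $\mathcal E_k$ be the $\sigma$-field generated by the measurable functions of $(X_1,X_2,\dots)$ that are symmetric in their first $k$ arguments. These $\sigma$-fields decrease, and by symmetry $U_k(r_u)=E(r_u(X_1,\dots,X_m)\mid\mathcal E_k)$ for $k\ge m$. So $U_k(r_u)$ is a martingale when $k$ runs backwards. Take $d$ as in Lemma 4 with $N=n$. By (b) and (5.3),

$$E\max_{n\le k\le2n}\|A_k-S_k\|_d^2\le(2n)^2\sum_{j=0}^d4\,EU_n(r_{j/d})^2\le Cn^{2/3}. \tag{5.4}$$

*Conclusion.* The function $A_k(u)+mku$ is non-decreasing, so Lemma 4 applies with $F_k=A_k$. Together with (5.4) and Theorem 2, it gives

$$\begin{aligned}E\max_{n\le k\le2n}\|A_k-G_k\|&\le E\max_{n\le k\le2n}\|A_k-S_k\|_d+E\max_{k\le2n}\|S_k-G_k\|+Cn^{1/3}\\ &\le Cn^{1/3}\log^2(2n).\end{aligned}$$

In view of (5.2), this proves (2.3). Markov's inequality then gives

$$P(\delta_n\ge Hn^{3/8})\le CH^{-1}n^{-1/24}\log^2(2n).$$

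If $H$ is large enough, this is at most $n^{-1/28}$ for all $n\ge m$, which is (2.4). Finally, by (2.3) the series

$$\sum_{\nu\ge m}2^{-\nu/3}\,\nu^{-4}\max_{2^\nu\le k\le2^{\nu+1}}\delta_k$$

has finite expectation. Its terms are therefore almost surely bounded, which is (2.5). ∎
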